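# Local Gaussian Generators for Large Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized samplers and generative models represent a high-dimensional distribution as the image of Gaussian noise under a map whose outputs respond mainly to nearby inputs. We determine when such a map exists with dimension-independent constants. We consider graphical models with bounded Lipschitz interactions of arbitrary strength on graphs of polynomial growth, which include lattices of every dimension. For these models, the map exists if and only if the joint distribution satisfies a dimension-independent logarithmic Sobolev inequality. The map is exact and needs no auxiliary variables, and its Jacobian decays exponentially in the graph distance, uniformly over inputs. With a bounded number of auxiliary variables per site, it can be made invertible with a local inverse. We assume neither log-concavity nor any mixing of conditional distributions. The main step shows that the score of a Gibbs sampler converges uniformly to the target score and has exponentially decaying interactions. Stein's equation then turns all but finitely many sweeps into a deterministic flow. As applications, we obtain marginal error bounds that survive noising and marginalization, and we transfer Gaussian inequalities to these models.

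**Keywords:** Lipschitz transport, logarithmic Sobolev inequality, Stein's method, graphical models, cluster expansion

**Mathematics Subject Classification:** 60E15, 60K35, 62H22

## 1 Introduction

Many methods in sampling and generative modeling write a target distribution as $\pi=T_\#\gamma$, where $\gamma$ is a standard Gaussian. For a large spatial model, one wants each block of $T$ to depend mostly on nearby noise, with a sensitivity that does not grow with the system size. Such a map can be evaluated and approximated block by block.

Cui, Liu and Tong [1] quantified locality through the marginal Stein equation. They showed that well-conditioned, strongly log-concave models on graphs of polynomial growth are $\delta$-localized, and they deduced dimension-independent error bounds for marginals. They left three directions open: removing log-concavity, identifying operations that preserve locality, and localizing generative models. We approach all three through one question: *which graphical models have an exact local generator?*

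### 1.1 Functional inequalities via transport

Let $\mathsf G$ be a graph on $\mathsf V=[K]$ with path distance $\mathsf d$. We take it connected, since components can be treated separately. Write $A^r=\{k:\mathsf d(k,A)\le r\}$ and $\mathcal N(j;r)=\{j\}^r$. As in [1], the graph is *$(S,\nu)$-local* if $|\mathcal N(j;r)|\le 1+Sr^\nu$ for all $j$ and all $r\in\mathbb N$.

States are $x=(x_j)_{j\in\mathsf V}\in\mathbb R^d$, with blocks $x_j\in\mathbb R^{d_j}$. We write $\gamma_m$, or just $\gamma$, for the standard Gaussian on $\mathbb R^m$. The Lipschitz constant of $f$ in block $k$, uniformly in the other blocks, is $\mathrm{Lip}_kf$.

**Assumption 1.** The graph is $(S,\nu)$-local and
$$\pi(dx)\propto \exp\Big(-\sum_Q W_Q(x_Q)\Big)\,\lambda(dx),\qquad \lambda=\bigotimes_j\lambda_j,$$
where $Q$ runs over the cliques of $\mathsf G$. For some $M\ge1$:

- each $W_Q$ is $C^1$, with $|W_Q|\le M$ and $\|\nabla W_Q\|\le M$;
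- each $\lambda_j$ equals $(\psi_j)_\#\gamma_{k_j}$, where $\psi_j$ is $M$-Lipschitz and $1\le k_j\le M$.

The constant $M$ need not be small. The assumption covers posteriors with a product Gaussian prior and bounded Lipschitz local log-likelihoods. It also covers smooth finite-range lattice models with spins on a circle or a sphere, at any positive temperature.

**Definition 1.** A map $T=(T_i)_{i\in\mathsf V}$ between products of Euclidean spaces indexed by $\mathsf V$ is **$(L,a)$-local** if
$$\mathrm{Lip}_jT_i\le Le^{-a\,\mathsf d(i,j)}\qquad\text{for all } i,j\in\mathsf V .$$
It is a **local generator** of $\pi$ if in addition $T_\#\gamma=\pi$.

On an $(S,\nu)$-local graph, $\sigma_a:=\max_i\sum_je^{-a\mathsf d(i,j)}$ is bounded in terms of $a,S,\nu$. By the Schur test, an $(L,a)$-local map is $L\sigma_a$-Lipschitz for the Euclidean norm. A composition of two such maps is $(L^2\sigma_{a/2},a/2)$-local.

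We say that $\pi$ satisfies a logarithmic Sobolev inequality if
$$\mathrm{Ent}_\pi(f^2)\le 2C_{\rm LS}\int\|\nabla f\|^2\,d\pi\qquad\text{for all } f\in C_b^1(\mathbb R^d). \tag{LSI}$$
If $\pi$ is an $L_2$-Lipschitz image of a Gaussian of any dimension, then Gross's inequality applied to $f\circ T$ gives (LSI) with $C_{\rm LS}=L_2^2$. So (LSI) is necessary for a local generator. Our main result is that it is also sufficient.

**Theorem 1.** *Let $\pi$ satisfy Assumption 1 and (LSI). There are $L,a>0$ and $n_0\in\mathbb N$, depending only on $S,\nu,M,C_{\rm LS}$, such that the following hold.*

1. *The distribution $\pi$ has an $(L,a)$-local generator $T:\prod_j\mathbb R^{k_j}\to\prod_j\mathbb R^{d_j}$. In particular, if $\lambda=\gamma_d$, then $\pi=T_\#\gamma_d$ with $T:\mathbb R^d\to\mathbb R^d$.*
2. *If $\lambda=\gamma_d$, there is a bijection $\mathcal T$ of $(\mathbb R^d)^{n_0+1}=\prod_j(\mathbb R^{d_j})^{n_0+1}$ such that $\mathcal T$ and $\mathcal T^{-1}$ are $(L,a)$-local, and the last $\mathbb R^d$-component of $\mathcal T(\xi)$ has law $\pi$ when $\xi\sim\gamma$.*

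Thus, under Assumption 1, three properties are equivalent, each with dimension-independent constants: satisfying (LSI), being a Lipschitz image of some Gaussian, and having a local generator.

Only the joint distribution enters the hypothesis. Its conditional distributions may behave badly.

**Example 1.** Place angles $\vartheta_v$ on the vertices and $x_e$ on the oriented edges of a three-dimensional discrete torus. Give them density proportional to $\exp\big(\beta\sum_{e=(u,v)}\cos(x_e-\vartheta_u+\vartheta_v)\big)$. The variables $\vartheta_v$ and $x_e-\vartheta_u+\vartheta_v$ are independent, so (LSI) holds uniformly in the volume for every $\beta$. Conditioning on $x\equiv0$ gives the XY model, which has long-range order for large $\beta$ [2]. A proof of Theorem 1 therefore cannot assume that conditional distributions mix.

### 1.2 Roadmap: from a Gibbs sampler to an exact generator

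A finite run of the Gibbs sampler is a local function of its noise. However, it is not exact, and the elementary bound on its Lipschitz constant grows exponentially with time. We run it for $n_0$ sweeps and then follow its law by a deterministic flow. The velocity of this flow is built from the conditional distributions of the current law. These must be close to those of $\pi$, and local, *at every configuration*.

Section 2 proves this in Theorem 2. We first localize the global inequality by gluing two independent samples and repairing the seam. We then write the density of the sampler relative to $\pi$ as a convergent polymer expansion. The small parameter is the distance to equilibrium, so the interactions can be strong.

Section 3 constructs the flow and removes the auxiliary noise. Section 4 gives applications. The proofs of Theorem 2 and the lemmas are in Appendices S1–S3.

### 1.3 Related work

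Caffarelli [3] proved that strongly log-concave measures are Lipschitz images of the Gaussian. Heat-flow and Brownian constructions extend this result [4, 5], in particular to log-Lipschitz perturbations [6, 7]. The latter bounds depend on the Lipschitz constant of the whole perturbation, which is of order $\sqrt K$ here.

The closest result we know is that of Shenfeld [8]. It gives Lipschitz transport for lattice field theories under the multiscale Bakry–Émery criterion, a sufficient condition for (LSI) that controls renormalized potentials at every field configuration. Theorem 1 uses (LSI) itself and also gives spatial decay.

Lüscher's trivializing maps [9] apply Moser's method [10] along a path of Gibbs measures. We assume nothing about such a path, which could cross a phase transition. Triangular maps inherit some sparsity from the graph [11], but on lattices they are typically dense [12]. Localized diffusion models are analyzed under log-concavity in [13]. Part (2) of Theorem 1 is an exact, local representation in the spirit of augmented normalizing flows [14]. Finitary codings [15, 16] give exact local representations of mixing discrete fields, without Lipschitz control.

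Stroock and Zegarlinski [17] characterized (LSI) holding uniformly over all volumes and boundary conditions. Lacker and Zhou [18] obtained marginal bounds from (LSI) together with conditional transport inequalities. The gap between joint and conditional assumptions matters most in three or more dimensions. In the plane, weak mixing implies strong mixing on squares [19], whereas higher-dimensional boundaries can have their own phase transitions [20].

A measure evolved by a local dynamics can also lose the Gibbs property [21]. Theorem 2 excludes this at all large times for a Gibbs sampler started from $\lambda$.

## 2 Locality of the Gibbs sampler

Throughout Sections 2 and 3, $\pi$ satisfies the hypotheses of Theorem 1. The positive constants $c,C,b_0,b_1,\dots$ depend only on $S,\nu,M,C_{\rm LS}$. Densities are relative to $\pi$ unless stated otherwise, and $\|\cdot\|_2$ is the norm of $L^2(\pi)$.

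### 2.1 Sweeps

Let $q_A(x)$ be the conditional density of $X_A$ given $X_{A^c}$ under $\pi$, relative to $\lambda_A$. The Gibbs formula defines it for all $x$. Let $E_A$ be the corresponding conditional expectation, which integrates out $x_A$, and set
$$\mathcal V_A(u)=\|u-E_Au\|_2^2.$$
This quantity increases with $A$.

Color the graph greedily, with classes $\mathsf V_1,\dots,\mathsf V_\chi$. Then $\chi\le S+1$, and $\mathsf V_1$ is a maximal independent set. Put $E_j^s=(1-s)I+sE_j$. A *partial sweep* is an operator
$$H=\prod_{j\in\mathsf V_1}E_j^{s_j}\cdots\prod_{j\in\mathsf V_\chi}E_j^{s_j},\qquad s\in[0,1]^{\mathsf V}.$$
We call its $\chi$ factors *layers*. The sweep is *restricted* if every $s_j\in\{0,1\}$. The full sweep $G$ has $s\equiv1$.

Each $E_j^s$ is self-adjoint. Performing the updates from right to left therefore turns the law $f\pi$ into $(Hf)\pi$, and this is what we mean by running the sampler. We also view $H$ as a Markov kernel $H(x,dy)$, whose updates are performed from left to right. The adjoint $G^*$ is the sweep with the colors reversed.

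We use three elementary properties.

**(P1) Finite energy.** The density $q_A$ depends only on $x_{A^1}$. Both $q_A$ and $d\pi_A/d\lambda_A$ lie in $[e^{-C|A|},e^{C|A|}]$, and $\|\nabla q_j\|\le C$. If $\mathsf d(A,B)\ge2$, then $q_{A\cup B}=q_Aq_B$ and $E_A$ commutes with $E_B$. Comparison with the Efron–Stein inequality for $\lambda_A$ gives
$$\mathcal V_A(u)\le e^{C|A|}\sum_{j\in A}\mathcal V_j(u). \tag{2.1}$$

**(P2) Finite speed.** If $u$ depends only on $x_A$, then its image under one layer depends only on $x_{A^1}$. After $n$ partial sweeps, the state in $A$ is a function of the initial values and the independent update randomness at the sites of $A^{\chi n}$.

**(P3) Smoothing.** For bounded measurable $u$, the function $HGu$ is $C^1$, and $\|\nabla_kHGu\|\le C\,HG|u|$. If $x$ and $x'$ differ only on $A$, then $HG(x,\cdot)\le e^{C|A|}HG(x',\cdot)$.

To verify (P3), condition on the set of sites that $H$ updates. The resampled values have a joint density that is a product of factors $q_j$, and at most $2S$ of these factors involve $x_k$. The final state consists of resampled values only.

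### 2.2 From a global inequality to local forgetting

The next lemma is the only place where (LSI) is used.

**Lemma 1.** *There is $\theta<1$, depending only on $S,\nu,M,C_{\rm LS}$, such that the following hold for $G$ and for $G^*$.*

1. *Every bounded probability density $f$ satisfies $\log\|Gf\|_2\le\theta\log\|f\|_2$.*
2. *Every $u\in L^2(\pi)$ satisfies $\mathrm{Var}_\pi(u)\le C\sum_j\mathcal V_j(u)$.*
3. *Let $h\le e^{C_0|A|}$ be a probability density depending only on $x_A$. Then $\sup|G^nh-1|\le\frac12$ for $n\ge C\log(2+|A|)$, where $C$ also depends on $C_0$.*

Part (2) can be localized if the right-hand side is allowed a larger ball. This enlargement replaces an assumption on conditional distributions.

**Lemma 2.** *For all sites $i$, integers $r\ge1$ and $u\in L^2(\pi)$,*
$$\mathcal V_{\mathcal N(i;r)}(u)\le C\sqrt r\sum_{j\in\mathcal N(i;b_0r)}\mathcal V_j(u).$$

The constant $\sqrt r$ grows more slowly than the time needed for information to cross the ball. This leads to exponential forgetting, with one small factor for each region considered.

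**Lemma 3.** *Let $n\ge1$ and $1\le r\le4\chi n$. If the sites of $J$ are at mutual distances greater than $b_2n$, then*
$$\Big\|\prod_{j\in J}\big(I-E_{\mathcal N(j;r)}\big)\,G^n\Big\|_{2\to2}\le(Ce^{-cn})^{|J|}.$$

### 2.3 Uniform convergence of the score

**Definition 2.** For a function $\Phi$ on a product set, put $D_i\Phi(x,y_i)=\Phi(x)-\Phi(y_i,x_{-i})$. We call $\Phi$ **$(\beta,a)$-quasilocal** if, for all $i$, $k$ and $y_i$,
$$|D_i\Phi|\le\beta,\qquad \mathrm{Lip}_k\,D_i\Phi(\cdot,y_i)\le\beta e^{-a\mathsf d(i,k)}.$$

Let $h_0=d\lambda/d\pi$. Then $\mu_n=(G^nh_0)\pi$ is the law after $n$ sweeps started from $\lambda$.

**Theorem 2.** *There is $n_0=n_0(S,\nu,M,C_{\rm LS})$ such that, for every $n\ge n_0$ and every partial sweep $H$, the function $\log(HG^nh_0)$ is $(Ce^{-cn},c)$-quasilocal on $\operatorname{supp}\lambda$.*

The proof is in Appendix S2. When $\lambda=\gamma_d$, the case $k=i$ of Definition 2 gives
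$$\max_i\sup_x\|\nabla_i\log\mu_n(x)-\nabla_i\log\pi(x)\|\le Ce^{-cn}.$$
So the blockwise score error studied in [1] is small at every point. This holds after a dimension-independent time, when $\mu_n$ and $\pi$ may still be nearly singular.

## 3 Construction of the generator

We work in Gaussian coordinates. Let $\psi=(\psi_j)_j$, and define
$$\tilde\pi\propto \exp\Big(-\sum_QW_Q\circ\psi\Big)\gamma\qquad\text{on }\prod_j\mathbb R^{k_j},$$
so that $\psi_\#\tilde\pi=\pi$. The conditional densities of $\tilde\pi$ are $\tilde q_j=q_j\circ\psi$. Its updates, again denoted $E_j$, satisfy $E_j(f\circ\psi)=(E_jf)\circ\psi$. Hence its sampler started from $\gamma$ has densities $(HG^nh_0)\circ\psi$, and these satisfy the conclusion of Theorem 2. We write $\tilde\mu_n$ for its law after $n$ sweeps.

### 3.1 Flows from the Stein equation

Let $O_t$ be the Ornstein–Uhlenbeck semigroup. For bounded Lipschitz $g$, the generator solution of the Gaussian Stein equation [22] gives the vector field
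$$\mathcal Sg(z)=\int_0^\infty\nabla O_tg(z)\,dt=\int_0^\infty\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,\mathbb E\big[\xi\, g(e^{-t}z+\sqrt{1-e^{-2t}}\,\xi)\big]dt,\qquad \xi\sim\gamma.$$
This formula and integration by parts show that
$$\|\mathcal Sg\|_\infty\le2\|g\|_\infty,\qquad \mathrm{Lip}(\mathcal Sg)\le2\,\mathrm{Lip}(g),\qquad \mathrm{Cov}_\gamma(f,g)=\int\nabla f\cdot\mathcal Sg\,d\gamma \tag{3.1}$$
for $f\in W^{1,1}(\gamma)$.

Let $p,q$ be Lipschitz probability densities relative to $\gamma$, bounded above and away from zero. By (3.1), the measures $((1-s)p+sq)\gamma$ solve the continuity equation with Moser's velocity
$$v=\frac{\mathcal S(q-p)}{(1-s)p+sq},\qquad 0\le s\le1. \tag{3.2}$$
For a bounded Lipschitz velocity, every weakly continuous solution in probability measures is the image of its initial value under the flow [23, Section 8.1]. So this flow carries $p\gamma$ to $q\gamma$.

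Take $p=1$ and $q=\tilde q_j(\cdot,z_{-j})$. The time-one flow is a bijection $F_j(\cdot\,;z_{-j})$ of $\mathbb R^{k_j}$ that turns Gaussian noise into a Gibbs update at $j$. It involves only the neighbors of $j$. By (3.1) and Grönwall's inequality, both $F_j$ and its inverse are $C$-Lipschitz jointly in all arguments.

When the current law is quasilocal, a whole layer can be performed with no new noise.

**Lemma 4.** *Let $\varpi=\tilde\pi$ and let $\mathsf I$ be a color class, or let $\varpi=\gamma$ and let $\mathsf I$ be any set of sites. Let $E_j$ denote the updates of $\varpi$. Suppose $\rho$ is a positive probability density relative to $\varpi$ such that $\log\big(\prod_{j\in\mathsf I}E_j^{s_j}\rho\big)$ is $(\beta,a)$-quasilocal for every $s\in[0,1]^{\mathsf I}$, where $\beta\le\beta_0$ and $a\le1$. Then $\rho\varpi$ is carried to $(E_{\mathsf I}\rho)\varpi$ by the time-one flow of a field $v$ with*
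$$\|v_j\|\le C\beta,\qquad \mathrm{Lip}_kv_j\le C\beta e^{-a\mathsf d(j,k)}.$$
*Here $C$ also depends on $\beta_0$.*

**Lemma 5.** *Suppose $\|v_j(\tau,\cdot)\|\le\beta(\tau)$ and $\mathrm{Lip}_kv_j(\tau,\cdot)\le\beta(\tau)e^{-2a\mathsf d(j,k)}$, with $B=\int_0^\infty\beta(\tau)\,d\tau<\infty$. Then the flow of $v$ converges to a bijection $\Theta$ as $\tau\to\infty$. Both $\Theta$ and $\Theta^{-1}$ are $(e^{B\sigma_a},a)$-local.*

### 3.2 An invertible generator

*Proof of Theorem 1(2).* Let $\xi^0,\dots,\xi^{n_0}$ be independent standard Gaussian fields. Set $z^0=\xi^0$. Obtain $z^t$ from $z^{t-1}$ by one sweep of the sampler, using $F_j(\xi_j^t;\cdot)$ to update site $j$. The map $(\xi^t)_t\mapsto(z^t)_t$ is a bijection. It and its inverse have range at most $C$ and blockwise Lipschitz constants at most $C$. Moreover, $z^{n_0}\sim\tilde\mu_{n_0}$.

By Theorem 2, Lemma 4 applies to each layer leading from $\tilde\mu_n$ to $\tilde\mu_{n+1}$, for $n\ge n_0$, with $\beta=Ce^{-cn}$. Concatenate the resulting fields in time. Their bounds are summable, so Lemma 5 gives a limiting bijection $\Theta$ with $\Theta^{\pm1}$ both $(C,c)$-local. Lemma 1(1) gives $\tilde\mu_n\to\tilde\pi$, and hence
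$$\Theta_\#\tilde\mu_{n_0}=\tilde\pi. \tag{3.3}$$
So far $\psi$ was arbitrary. When $\lambda=\gamma_d$, take $\psi$ to be the identity and set $\mathcal T(\xi)=(z^0,\dots,z^{n_0-1},\Theta(z^{n_0}))$. ∎

### 3.3 Removing the auxiliary noise

A Lipschitz map cannot increase dimension. It can, however, produce approximate extra noise while returning an exact Gaussian.

**Lemma 6.** *For every $m\ge1$ and $\alpha\in(0,1)$, there are Lipschitz maps $\eta:\mathbb R^2\to\mathbb R^2$ and $\bar U:\mathbb R^2\to\mathbb R^m$, and a probability kernel $\kappa(\xi,\cdot)$ on $\mathbb R^m$ that is Lipschitz in $\xi$ for total variation, such that:*

1. *$\kappa\big(\xi,\{U:\|U-\bar U(\xi)\|>\alpha\}\big)\le\alpha$ for every $\xi$;*
2. *if $\xi\sim\gamma_2$ and $U\mid\xi\sim\kappa(\xi,\cdot)$, then $(U,\eta(\xi))\sim\gamma_m\otimes\gamma_2$.*

We use $\bar U$ to drive the early sweeps. The discrepancy between $\bar U$ and $U$ becomes a weak perturbation of the last sweep, and one more flow corrects it exactly.

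**Lemma 7.** *The law $\tilde\mu_{n_0}$ has a $(C,c)$-local generator $T_0$ defined on $\prod_j\mathbb R^{k_j}$.*

*Proof of Theorem 1(1).* By (3.3) and Lemma 7, take $T=\psi\circ\Theta\circ T_0$. ∎

## 4 Applications

### 4.1 Marginal errors and operations that preserve locality

A local generator gives the marginal inequality of [1, Theorems 4 and 5], with exponentially decaying weights.

**Corollary 1.** *Let $\pi$ be any distribution with an $(L,a)$-local generator on an $(S,\nu)$-local graph. Let $\pi'=f\pi$ be a probability measure with $f$ positive and $C^1$. Then, for every $\mathcal J\subseteq\mathsf V$,*
$$\mathsf W_1(\pi'_{\mathcal J},\pi_{\mathcal J})\le L^2\sigma_{a/2}\sum_{i\in\mathcal J}\sum_je^{-a\mathsf d(i,j)/2}\,\|\nabla_j\log f\|_{L^1(\pi')}.$$
*In particular, the left side is at most $\delta|\mathcal J|\max_j\|\nabla_j\log f\|_{L^1(\pi')}$, with $\delta=L^2\sigma_{a/2}^2$.*

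*Proof.* We may assume that the right side is finite, so that $f\circ T\in W^{1,1}(\gamma)$. Let $\phi$ be a bounded $1$-Lipschitz function of $x_{\mathcal J}$, and put $g=\phi\circ T$. Then $\pi'(\phi)-\pi(\phi)=\mathrm{Cov}_\gamma(f\circ T,g)$. The identity $\nabla O_t=e^{-t}O_t\nabla$ and the chain rule give
$$\|(\mathcal Sg)_k\|\le L\sum_{i\in\mathcal J}e^{-a\mathsf d(i,k)},\qquad \|\nabla_k(f\circ T)\|\le L\sum_je^{-a\mathsf d(j,k)}\|\nabla_jf\|\circ T.$$
Insert these bounds in (3.1), sum over $k$, and use Kantorovich duality. ∎

Corollary 1 does not require $\pi$ to be a graphical model. Having a local generator is preserved by deleting coordinates, adjoining independent Gaussian noise, and applying local maps. Under the hypotheses of Theorem 1, the inequality therefore holds for all marginals of $\pi$. It also holds, uniformly in $t$, for the noised laws of $e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$ used in diffusion models. These distributions generally have no sparse dependency graph.

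### 4.2 Finite receptive fields and Gaussian inequalities

Let $T$ be the generator of Theorem 1(1). Define $T_i^{(r)}$ by setting to zero all inputs of $T_i$ outside $\mathcal N(i;r)$. Then $T^{(r)}$ is still $(L,a)$-local, and
$$\mathbb E\|T_i(\xi)-T_i^{(r)}(\xi)\|\le Ce^{-ar/2}.$$
A receptive field of radius $O(\log(1/\epsilon))$ thus reproduces every marginal $\pi_{\mathcal J}$ to accuracy $\epsilon|\mathcal J|$ in $\mathsf W_1$. The Lipschitz constant of this generator depends neither on the dimension nor on $\epsilon$.

The usual consequences of Lipschitz transport also follow, with $L_2=L\sigma_a$.

- Gaussian isoperimetry holds for $\pi$, with distances scaled by $L_2$.
- For a $C_b^1$ function $f$ with values in any finite-dimensional normed space, and independent $X\sim\pi$ and $\xi\sim\gamma_d$,
$$\mathbb E\|f(X)-\mathbb Ef(X)\|^2\le3L_2^2\,\mathbb E\|\nabla f(X)\xi\|^2.$$
This is Pisier's inequality [24] for $f\circ T$, combined with $\nabla T\,\nabla T^\top\preceq L_2^2I$.
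- If $\lambda=\gamma_d$, the contraction principle [25] bounds every eigenvalue of $-\Delta-\nabla\log\pi\cdot\nabla$ below by $L_2^{-2}$ times the corresponding Ornstein–Uhlenbeck eigenvalue on $\mathbb R^d$.

## 5 Conclusion

For bounded local interactions on graphs of polynomial growth, a logarithmic Sobolev inequality for the joint distribution is equivalent to an exact local Gaussian generator. The generator gives marginal error bounds without log-concavity, and these bounds persist under marginalization and noising.

The result has three limitations. The interactions must be bounded, so Theorem 1 complements the log-concave setting of [1], which allows quadratic couplings. We obtain invertibility with auxiliary variables, and a generator without them, but not both properties at once. Finally, our constants are large, and we have not tried to optimize them.

## S1 Proofs of the forgetting estimates

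### S1.1 Proof of Lemma 1

**(1)** We adapt the Rényi decay argument of [26] to sweeps. Order the sites by color. The kernel $G(x,dy)$ has $\lambda$-density $k(x,y)=\prod_jq_j(y_{\le j},x_{>j})$.

Let $Y\sim G(x,\cdot)$ and $w\in\mathbb R^d$. The terms $w\cdot\nabla_x\log q_j(Y_{\le j},x_{>j})$ are martingale differences, bounded by $C\|w_{\mathcal N(j;1)}\|$. Hoeffding's lemma gives
$$\log\mathbb E\exp\big(w\cdot\nabla_x\log k(x,Y)\big)\le C\|w\|^2.$$

The function $g=Gf$ is positive and belongs to $C_b^1$. Put $\zeta_x(dy)=f(y)G(x,dy)/g(x)$, so that $\nabla\log g(x)=\int\nabla_x\log k\,d\zeta_x$. The entropy inequality, optimized over $w$, yields
$$\|\nabla\log g(x)\|^2\le C\,\mathrm{KL}\big(\zeta_x\,\|\,G(x,\cdot)\big)=C\int\log\frac{f(y)}{g(x)}\,\zeta_x(dy).$$
Integrate against $g^2\pi/\|g\|_2^2$. Jensen's inequality gives
$$\frac{\int\|\nabla g\|^2d\pi}{\|g\|_2^2}\le C\log\frac{\int G(f^2)\,d\pi}{\|g\|_2^2}=C\log\frac{\|f\|_2^2}{\|g\|_2^2}.$$

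Since $\int g\,d\pi=1$, Jensen's inequality for $\log(1/g)$ under the same measure gives $\mathrm{Ent}_\pi(g^2)\ge\|g\|_2^2\log\|g\|_2^2$. Now (LSI) implies
$$\log\|g\|_2\le C\big(\log\|f\|_2-\log\|g\|_2\big),$$
which is (1).

**(2)** Apply (1) to $f=1+\epsilon u$, with $u$ bounded and centered, and let $\epsilon\to0$. We obtain $\|Gu\|_2^2\le\theta\|u\|_2^2$. Telescoping over the layers gives
$$(1-\sqrt\theta)\|u\|_2\le\|u-Gu\|_2\le\sum_{l=1}^\chi\mathcal V_{\mathsf V_l}(u)^{1/2}.$$
The projections within one color class commute, so $\mathcal V_{\mathsf V_l}\le\sum_{j\in\mathsf V_l}\mathcal V_j$. This proves (2) for bounded $u$, and the general case follows by density.

**(3)** As in the classical passage from (LSI) to uniform ergodicity [17], we combine (1) with finite speed. The function $G^{2m}h$ depends only on $x_B$, where $B=A^{2\chi m}$.

The marginal of $G(x,\cdot)$ on $B$ has a density $h_x\le e^{C|B|}$ relative to $\pi_B$. To see this, bound the factors of $k$ indexed by $B$, integrate the others in reverse order, and use (P1). By (1),
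$$|G^{2m+1}h(x)-1|=\big|\langle G^{*m}h_x-1,\,G^mh-1\rangle_\pi\big|\le\exp(C\theta^m|B|)-1.$$
Since $|B|\le Cm^\nu|A|$, this is at most $\frac12$ for $m\ge C\log(2+|A|)$. Further sweeps do not increase the supremum. ∎

### S1.2 Proof of Lemma 2

We first show that, for every nonempty set $A$ and some $\ell\le C\log(2+|A|)$,
$$\mathcal V_A(u)\le C\sum_{j\in A^\ell}\mathcal V_{\mathcal N(j;\ell)}(u). \tag{S1.1}$$
It suffices to treat bounded $u$.

**I. Gluing.** Let $n=\lceil C_1\log(2+|A|)\rceil$, $\ell=\chi n+2$ and $B=A^\ell$. Let $\Sigma$ be the set of endpoints of edges between $B$ and $B^c$.

Take independent $X,X'\sim\pi$. The glued state $(X_B,X'_{B^c})$ has law $\pi_B\otimes\pi_{B^c}=:h\pi$. Deleting the potentials that cross the cut turns $\pi$ into a product across the cut. The deleted factor depends only on $x_\Sigma$ and lies between $e^{-C|\Sigma|}$ and $e^{C|\Sigma|}$. Hence $h$ depends only on $x_\Sigma$, and $h\le e^{C|\Sigma|}$.

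**II. Repairing the seam.** Run $n$ sweeps from the glued state, updating only the sites of $\Sigma^{\chi n}$. Call the result $Y$. By (P2), each omitted update would act on a density that does not depend on its site. Thus $Y$ has density $G^nh$. Since $|\Sigma|\le Cn^\nu|A|$, Lemma 1(3) applies when $C_1$ is large, and
$$\tfrac12\pi\le\mathrm{Law}(Y)\le\tfrac32\pi.$$

Let $\omega$ collect $X'$ and the update randomness. Then $Y$ is a function of $(X,\omega)$, and $\omega$ is independent of $X$.

**III. Comparing variances.** No site of $A^1$ is updated, and no update reads $X_A$. So, given $(X_{A^c},\omega)$, the state $Y_{A^c}$ is fixed and $Y_A=X_A$ has law $\pi(\cdot\mid Y_{A^c})$. Applying Lemma 1(2) in the variable $X$, we find
$$\tfrac12\mathcal V_A(u)\le\mathbb E\,\mathrm{Var}\big(u(Y)\mid X_{A^c},\omega\big)\le\mathbb E\,\mathrm{Var}\big(u(Y)\mid\omega\big)\le C\sum_{j\in B}\mathbb E\,\mathrm{Var}\big(u(Y)\mid X_{-j},\omega\big).$$

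Changing $X_j$ changes $Y$ only in $\mathcal N(j;\ell)$. Hence $(E_{\mathcal N(j;\ell)}u)(Y)$ is determined by $(X_{-j},\omega)$. The $j$-th term is therefore at most
$$\mathbb E\big[(u-E_{\mathcal N(j;\ell)}u)^2(Y)\big]\le\tfrac32\mathcal V_{\mathcal N(j;\ell)}(u).$$
This proves (S1.1).

**IV. Iteration.** Apply (S1.1) to $\mathcal N(i;r)$, with radius $\ell_1\le C\log(2+r)$. Apply it again to each resulting ball, with radius $\ell_2\le C\log(2+\ell_1)$. Then use (2.1). All sites that occur lie in $\mathcal N(i;b_0r)$, and each $\mathcal V_j(u)$ has total coefficient at most
$$C(\ell_1+\ell_2)^{2\nu}\exp(C\ell_2^\nu)\le C\sqrt r.\qquad∎$$

### S1.3 Proof of Lemma 3

**I. Dissipation.** Let $H=E_{j_1}\cdots E_{j_p}$ be a restricted sweep. We recall the proof of the detectability inequality [27],
$$\sum_{l=1}^p\mathcal V_{j_l}(Hu)\le S^2\big(\|u\|_2^2-\|Hu\|_2^2\big). \tag{S1.2}$$
Put $u_t=E_{j_t}\cdots E_{j_p}u$, $u_{p+1}=u$ and $\delta_t=\|u_{t+1}-u_t\|_2$. Then $\sum_t\delta_t^2=\|u\|_2^2-\|Hu\|_2^2$.

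The norm $\|(I-E_{j_l})u_t\|_2$ vanishes at $t=l$. As $t$ decreases, it can increase only when $j_t$ is adjacent to $j_l$, and then by at most $\delta_t$. Squaring and summing over $l$ gives (S1.2), because degrees are at most $S$.

**II. One region.** Write $B_r=\mathcal N(i;r)$, and suppose $H$ updates all of $B_{b_0r}$. Let $u'=(I-E_{B_{r+\chi}})u$. By (P2), $H(u-u')$ does not depend on $x_{B_r}$. Lemma 2 and (S1.2) give
$$\mathcal V_{B_r}(Hu)=\mathcal V_{B_r}(Hu')\le C\sqrt r\big(\|u'\|_2^2-\|Hu'\|_2^2\big)\le C\sqrt r\big(\mathcal V_{B_{r+\chi}}(u)-\mathcal V_{B_r}(Hu)\big).$$
Hence $\mathcal V_{B_r}(Hu)\le e^{-c/\sqrt r}\,\mathcal V_{B_{r+\chi}}(u)$.

Put $b_1=2\chi b_0$, and let $H_1,\dots,H_m$ be restricted sweeps that each update all of $B_{b_1m}$. Iterate the last bound from $r=1$, and then use Lemma 2:
$$\mathcal V_i(H_1\cdots H_mu)\le Cm^{\nu+1}e^{-c\sqrt m}\max_{j\in B_{b_1m}}\mathcal V_j(u).$$
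Fix $m$ so that the prefactor is at most $\frac12$. Iterating $\lfloor n/m\rfloor$ times gives
$$\mathcal V_i(H_1\cdots H_nu)\le Ce^{-cn}\|u\|_2^2,$$
provided every sweep updates all of $B_{b_1n}$. One more use of Lemma 2 shows that, for $r\le4\chi n$,
$$\|(I-E_{B_r})H_1\cdots H_n\|_{2\to2}\le Ce^{-cn} \tag{S1.3}$$
whenever every sweep updates all of $B_{b_0r+b_1n}$.

**III. Several regions.** Put $R_0=b_0r+b_1n+\chi n$, and choose $b_2$ so that $b_2n\ge2R_0+1$. Number the layers of $G^n$ from the left by $t=1,\dots,\chi n$. For $j\in J$, let $\mathcal C_j$ be the ordered product that retains, in layer $t$, the updates in $\mathcal N(j;R_0-t)$.

A retained update commutes with every discarded update in its own layer or to its left. Therefore $G^n=\big(\prod_{j\in J}\mathcal C_j\big)\mathcal D$, where $\mathcal D$ is a product of projections. Operators attached to different sites of $J$ commute, so the operator in the lemma equals
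$$\Big(\prod_{j\in J}(I-E_{\mathcal N(j;r)})\,\mathcal C_j\Big)\mathcal D.$$
Each factor indexed by $J$ satisfies (S1.3), and $\|\mathcal D\|_{2\to2}\le1$. ∎

## S2 Proof of Theorem 2

### S2.1 An auxiliary cluster expansion

Fix an integer $R\ge1$ and put $\Delta=1+S(3R)^\nu$. A *polymer* is a nonempty set of sites that is connected when sites at distance at most $3R$ are joined. Two polymers are *compatible* if their distance exceeds $3R$.

**Lemma S1.** *On a product set, let*
$$\rho(x)=\sum_{\mathcal F}\prod_{J\in\mathcal F}w_J(x),$$
*where $\mathcal F$ runs over the families of pairwise compatible polymers. Suppose that $w_J$ is real, depends only on $x_{J^R}$, and satisfies*
$$|w_J|\le\varepsilon^{|J|},\qquad \mathrm{Lip}_kw_J\le b\,\varepsilon^{|J|}\quad\text{for all }k,$$
*where $b\ge1$ and $\varepsilon\le(2e\Delta^3)^{-2}$. Then $\rho>0$, and $\log\rho$ is $\big(2b\varepsilon^{1/8},\,|\log\varepsilon|/(24R)\big)$-quasilocal.*

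*Proof.* We use the Kotecký–Preiss theorem [28] in the following form; see [29, Chapter 5]. Suppose that $|w_J|\le\bar w_J$, and that every polymer $J$ satisfies
$$\sum_{J'\text{ incompatible with }J}\bar w_{J'}e^{|J'|}\le|J|.$$
Then
$$\rho=\exp\Big(\sum_\Gamma c_\Gamma\prod_{J\in\Gamma}w_J\Big).$$
Here $\Gamma$ runs over finite sequences of polymers with connected incompatibility graph, and the real coefficients $c_\Gamma$ do not depend on the weights. Moreover, the sum of $|c_\Gamma|\prod_{J'\in\Gamma}\bar w_{J'}$ over all $\Gamma$ containing a polymer incompatible with $J$ is at most $|J|$.

At most $\Delta^{2k}$ polymers of size $k$ contain a given site. For $\bar w_J=\varepsilon^{|J|/2}$, the sum in the hypothesis is therefore at most $|J|\sum_{k\ge1}(e\Delta^3\sqrt\varepsilon)^k\le|J|$. So the theorem applies.

Let $t=\sum_{J\in\Gamma}|J|$. The product $\prod_{J\in\Gamma}w_J$ and its blockwise Lipschitz constants are bounded by
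$$bt\varepsilon^t\le b\,\varepsilon^{t/4}\prod_{J\in\Gamma}\bar w_J.$$
This product depends on a set of sites of diameter at most $3Rt$. If it depends on $x_i$, then $\Gamma$ contains a polymer incompatible with $\{i\}$. If it also depends on $x_k$, then
$$t\ge\max\Big(1,\frac{\mathsf d(i,k)}{3R}\Big)\ge\frac12+\frac{\mathsf d(i,k)}{6R}.$$
Summing over these $\Gamma$ gives both bounds in Definition 2. ∎

### S2.2 Proof of Theorem 2

Let $n\ge3$, $\rho=HG^nh_0$ and $\mu=\rho\pi$. Set $R=b_3n$, with an integer $b_3\ge\max(b_2,6\chi)$. For $\Lambda\subseteq\mathsf V$ and $y\in\operatorname{supp}\lambda$, define
$$Z_\Lambda(y)=\int\rho(y_\Lambda,x_{\Lambda^c})\,\pi(dx).$$
Here the coordinates in $\Lambda$ are overwritten, and no conditioning takes place. We have $Z_\emptyset=1$ and $Z_{\mathsf V}=\rho$.

**I. Factorization.** For a bounded function $\phi$ of $y_\Lambda$,
$$\int\phi\,Z_\Lambda\,d\lambda_\Lambda=\int\frac{\phi(x_\Lambda)}{q_\Lambda(x)}\,\mu(dx). \tag{S2.1}$$
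The integrand on the right depends only on $x_{\Lambda^1}$. The sampler starts from a product measure, so by (P2), sets at distance greater than $2\chi(n+1)$ are independent under $\mu$. Together with (P1), this gives
$$Z_{\Lambda\cup\Lambda'}=Z_\Lambda Z_{\Lambda'}\qquad\text{if }\mathsf d(\Lambda,\Lambda')>R. \tag{S2.2}$$

By (S2.1) and (P2), $Z_\Lambda$ is also unchanged if $h_0$ is replaced by $h_B=d\lambda_B/d\pi_B$, for any $B\supseteq\Lambda^R$. Both statements hold first almost everywhere, and then on $\operatorname{supp}\lambda$ by continuity.

**II. Resummation over separated sets.** Call $J$ *separated* if its sites are at mutual distances greater than $R$. For such $J$, let
$$J^\sharp=\{k:\ \mathsf d(k,j)\le R\text{ for some }j\in J\text{ with }j<k\}.$$
This set is disjoint from $J$.

Scan any set $A$ in increasing order, keeping a site when it is farther than $R$ from all sites already kept. The outcome is $J$ exactly when $J\subseteq A\subseteq J\cup J^\sharp$. These intervals therefore partition the subsets of $\mathsf V$.

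Write $Z_\Lambda=\sum_{A\subseteq\Lambda}\hat Z_A$ by Möbius inversion. For separated $J$, define
$$w_J=\sum_{J\subseteq A\subseteq J\cup J^\sharp}\hat Z_A=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}Z_{J'\cup J^\sharp}, \tag{S2.3}$$
and set $w_J=0$ otherwise. Then $\rho=\sum_Jw_J$, $w_\emptyset=1$, and $w_J$ depends only on $y_{J^R}$. By (S2.2), $w_{J_1\cup J_2}=w_{J_1}w_{J_2}$ whenever $\mathsf d(J_1,J_2)>3R$. Hence $\rho$ has the form required in Lemma S1.

**III. Bounding the weights.** Fix a nonempty separated set $J$. Put
$$m=\lfloor n/3\rfloor,\qquad P=HG^{n-2m},\qquad r=4\chi m,\qquad B=J^{2R}.$$
By Step I, we may replace $\rho$ by $PG^{2m}h_B$ in every term of the last sum in (S2.3).

The operator $P$ consists of at most $4m$ partial sweeps. If $u$ does not depend on $x_{\mathcal N(j;r)}$ for some $j\in J$, then $Pu$ does not depend on $x_j$, and it contributes zero to the alternating sum. We may therefore replace $G^{2m}h_B$ by
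$$f=\prod_{j\in J}\big(I-E_{\mathcal N(j;r)}\big)\,G^m\,G^mh_B.$$
Since $h_B\le e^{C|B|}$, Lemmas 3 and 1(1) give
$$\|f\|_2\le(Ce^{-cm})^{|J|}\exp(C\theta^m|B|). \tag{S2.4}$$

It remains to pass from this $L^2$ bound to a bound for every $y$. Let $\Lambda\subseteq J^R$, $y\in\mathbb R^d$ and $X\sim\pi$. Apply the kernel $HG$ to the random state $(y_\Lambda,X_{\Lambda^c})$. By (P3) and the invariance of $\pi$, the result has a density $g\le e^{C|\Lambda|}$. Lemma 1(1) for $G^*$ then gives
$$\mathbb E\,(P|f|)(y_\Lambda,X_{\Lambda^c})=\big\langle (G^*)^{n-2m-1}g,\,|f|\big\rangle_\pi\le\exp(C\theta^m|B|)\,\|f\|_2.$$
By (P3), the same bound, multiplied by $C$, controls each block gradient in $y$ of $\mathbb E\,(Pf)(y_\Lambda,X_{\Lambda^c})$.

Now $|B|\le Cn^\nu|J|$, so $\theta^m|B|\le C|J|$. The alternating sum in (S2.3) has $2^{|J|}$ terms. Together with (S2.4), this gives
$$|w_J|+\max_k\mathrm{Lip}_kw_J\le(Ce^{-cn})^{|J|}.$$

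**IV. Conclusion.** For large $n$, the last bound is at most $\varepsilon^{|J|}$ with $\varepsilon=e^{-c_1n}$. Since $\Delta$ is polynomial in $n$, Lemma S1 applies with $b=1$ for all $n\ge n_0$. It shows that $\log\rho$ is $\big(2e^{-c_1n/8},\,c_1/(24b_3)\big)$-quasilocal. ∎

## S3 Proofs of the transport lemmas

### S3.1 Proof of Lemma 4

In this proof, $q_j$ denotes the conditional density of $\varpi$ relative to $\gamma_{k_j}$. Let $\rho_s=\prod_{j\in\mathsf I}E_j^s\rho$, and let $\rho_s^{(j)}$ be the same expression with the $j$-th factor omitted. The factors commute, so
$$\rho_s=E_j^s\rho_s^{(j)},\qquad \partial_s\rho_s=\sum_{j\in\mathsf I}(E_j-I)\rho_s^{(j)}.$$

Write $\rho_s^{(j)}\varpi=m_j(z_{-j})\,p_j(z)\,\gamma$, where $p_j$ is the conditional density of $z_j$. The update $E_j$ replaces $p_j$ by $q_j$. Therefore
$$\rho_s\varpi=m_j\big((1-s)p_j+sq_j\big)\gamma\quad\text{for each }j\in\mathsf I,\qquad \partial_s(\rho_s\varpi)=\sum_{j\in\mathsf I}m_j(q_j-p_j)\gamma.$$
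By (3.1), with $\mathcal S$ acting in the variable $z_j$, the continuity equation holds with
$$v_j=\frac{\mathcal S(q_j-p_j)}{(1-s)p_j+sq_j}\quad(j\in\mathsf I),\qquad v_j=0\quad(j\notin\mathsf I).$$

To bound this field, put $\Phi=\log\rho_s^{(j)}$. Then $p_j=q_j/(1+\iota_j)$, where
$$\iota_j(z)=\int q_j(y,z_{-j})\big(e^{-D_j\Phi(z,y)}-1\big)\,\gamma(dy).$$
The function $q_j$ is bounded and Lipschitz, and depends only on $z_{\mathcal N(j;1)}$. Quasilocality therefore gives
$$1+\iota_j\ge e^{-\beta_0},\qquad |\iota_j|\le C\beta,\qquad \mathrm{Lip}_k\iota_j\le C\beta e^{-a\mathsf d(j,k)}.$$

The last two bounds pass to $q_j-p_j=q_j\iota_j/(1+\iota_j)$. By (3.1) and linearity, they also pass to $\mathcal S(q_j-p_j)$. The denominator of $v_j$ is bounded below, and its Lipschitz constant in block $k$ is at most $Ce^{-a\mathsf d(j,k)}$. The stated bounds on $v$ follow. ∎

### S3.2 Proof of Lemma 5

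Fix $i$, and define the norm $\|z\|_{(i)}=\sum_ke^{-a\mathsf d(i,k)}\|z_k\|$. The triangle inequality gives
$$\sum_je^{-a\mathsf d(i,j)-2a\mathsf d(j,k)}\le\sigma_ae^{-a\mathsf d(i,k)}.$$
So $v(\tau,\cdot)$ is $\sigma_a\beta(\tau)$-Lipschitz in this norm.

After the time change $\tau\mapsto\int_0^\tau\beta$, we have a bounded Lipschitz field on a finite interval. Its terminal flow $\Theta$ is a bijection. Grönwall's inequality, applied forward and backward in time, shows that $\Theta^{\pm1}$ are $e^{B\sigma_a}$-Lipschitz in $\|\cdot\|_{(i)}$. Reading off block $i$ gives the claim. ∎

### S3.3 Proof of Lemma 6

**I. A curve that approximates the Gaussian.** Let $\varphi$ be the density of $\gamma_m$. Choose a closed centered ball $D$ with $\gamma_m(D)>1-\alpha$, and let $\gamma^D$ be $\gamma_m$ conditioned on $D$. Take a smooth probability density $\phi$ supported in a centered ball of radius at most $\alpha$. Choose this radius so small that $(1-\alpha)\,\phi*\gamma^D<\varphi$ everywhere.

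By compactness, there is $\tau>0$ such that
$$(1-\alpha)\,\phi*\zeta\le\varphi \tag{S3.1}$$
for every probability measure $\zeta$ on $D$ with $\mathsf W_1(\zeta,\gamma^D)\le\tau$.

Choose a closed Lipschitz curve $\Upsilon:\mathbb R/\mathbb Z\to D$ whose occupation measure is within $\tau/3$ of $\gamma^D$ in $\mathsf W_1$. Such a curve is obtained by resting at the atoms of a finite approximation and moving quickly between them.

Use polar coordinates $(r,\vartheta)$ on $\mathbb R^2$, with $\vartheta\in\mathbb R/\mathbb Z$. For small $r_0>0$, put
$$\bar U(\xi)=\min(1,r/r_0)\,\Upsilon(\vartheta).$$
This map is Lipschitz and takes values in $D$.

**II. Hiding the angle.** The winding map $\omega_N(r,\vartheta)=(r,N\vartheta)$ is Lipschitz and preserves $\gamma_2$. Given its value, a Gaussian input is uniform on the $N$ preimages, counted with multiplicity. The preimages of two points can be matched without increasing their distance.

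Let $\varsigma$ be a smooth $\gamma_2$-preserving diffeomorphism that is the identity outside a compact set and has $\varsigma(0)\ne0$. One may take a short-time flow of $e^{\|\xi\|^2/2}\nabla^\perp g$, with $g\in C_c^\infty$ and $\nabla g(0)\neq0$. Set
$$\eta=\omega_N\circ\varsigma\circ\omega_N.$$
Let $\zeta_y$ be the law of $\bar U(\xi)$ when $\xi$ is uniform on the $N^2$ preimages of $y$ under $\eta$. For $\xi\sim\gamma_2$, this is the conditional law of $\bar U(\xi)$ given $\eta(\xi)=y$. The map $y\mapsto\zeta_y$ is Lipschitz for $\mathsf W_1$.

As $r_0\to0$, the image under $\varsigma$ of the disc $\{r<r_0\}$ stays away from the origin and lies in a sector of vanishing angle. So, uniformly in $y$, at most a fraction $o(1)+1/N$ of the $N$ possible values of $\omega_N(\xi)$ lie in that disc. Given any of the other values, $\bar U(\xi)=\Upsilon(\vartheta)$ with $\vartheta$ uniform on $N$ equally spaced points. Taking $r_0$ small and $N$ large gives $\mathsf W_1(\zeta_y,\gamma^D)\le\tau$ for all $y$.

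**III. Exact correction.** Define
$$\kappa(\xi,dU)=\Big[(1-\alpha)\,\phi\big(U-\bar U(\xi)\big)+\varphi(U)-(1-\alpha)\,(\phi*\zeta_{\eta(\xi)})(U)\Big]dU.$$
By (S3.1), the last two terms together form a nonnegative density of mass $\alpha$. So $\kappa$ is a probability kernel satisfying (1). It is Lipschitz for total variation, because $\phi$ is smooth and compactly supported. Its conditional average given $\eta(\xi)$ is $\gamma_m$, which proves (2). ∎

### S3.4 Proof of Lemma 7

If the graph has diameter less than $6$, then $K\le C$. In that case, apply (3.2) on the whole space, with $p=1$ and $q=d\tilde\pi/d\gamma$. Assume from now on that the diameter is at least $6$.

**I. The last sweep.** Use the construction of Section 3.2, and let $U=(\xi^0,\dots,\xi^{n_0-1})$ be the early noise. The class $\mathsf V_1$ is updated last. Put $\mathsf B=\mathsf V\setminus\mathsf V_1$ and $Y=z^{n_0}_{\mathsf B}$. Then
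$$Y=F(U,\xi^{n_0}_{\mathsf B}),\qquad z_j^{n_0}=F_j(\xi_j^{n_0};Y)\quad(j\in\mathsf V_1),$$
where $F(U,\cdot)$ is a bijection.

Given $U$, the density of $Y$ relative to $\gamma$ is $\prod_{j\in\mathsf B}g_j(y,U)$. Here $g_j$ is $\tilde q_j$ evaluated at the state just after the last update of $j$, so $g_j\in[C^{-1},C]$. Both $F$ and the $g_j$ have range at most $C$ and blockwise Lipschitz constants at most $C$.

**II. Extracting the early noise.** Choose a maximal set of *centers* at mutual distances greater than $8$. Assign each site to a nearest center. This splits $U$ into groups $U_o$, each of dimension at most $C$.

Each center $o$ has a vertex at distance exactly $3$. Since $\mathsf V_1$ is a maximal independent set, it meets the unit balls around both $o$ and that vertex. So $\mathcal N(o;4)$ contains two distinct sites of $\mathsf V_1$. Select one noise coordinate at each, and call the pair $\xi_o\in\mathbb R^2$. Pairs belonging to different centers are disjoint.

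Apply Lemma 6 at each center, with a parameter $\alpha$ to be chosen. Draw $\xi_{\mathsf V_1}\sim\gamma$, and then draw $U_o\sim\kappa(\xi_o,\cdot)$ independently. Let $\hat\xi_{\mathsf V_1}$ be obtained from $\xi_{\mathsf V_1}$ by replacing each $\xi_o$ with $\eta(\xi_o)$. By Lemma 6(2), the pair $(U,\hat\xi_{\mathsf V_1})$ is standard Gaussian.

Take $Y=F(U,\xi')$, with $\xi'$ an independent standard Gaussian. Then
$$\big(Y,\ (F_j(\hat\xi_j;Y))_{j\in\mathsf V_1}\big)\sim\tilde\mu_{n_0}. \tag{S3.2}$$

Write $\bar U=(\bar U(\xi_o))_o$, and define $\xi_{\mathsf B}=F(\bar U,\cdot)^{-1}(Y)$. The state (S3.2) is then a function $\Xi(\xi)$ of $\xi=(\xi_{\mathsf V_1},\xi_{\mathsf B})$ alone. The map $\Xi$ has bounded range, and its Lipschitz constants are bounded in terms of $\alpha$.

Likelihood ratios are preserved by bijections. Hence the density of $\xi$ relative to $\gamma$ is
$$\varrho(\xi)=\mathbb E\prod_{j\in\mathsf B}(1+e_j),\qquad e_j=\frac{g_j(y,U)}{g_j(y,\bar U)}-1,\qquad y=F(\bar U,\xi_{\mathsf B}),$$
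where the expectation is over independent $U_o\sim\kappa(\xi_o,\cdot)$.

**III. The remaining perturbation is quasilocal.** Let $E_j$ now denote the updates of $\gamma$. The function $\prod_{j\in\mathsf B}E_j^{s_j}\varrho$ is given by the same expectation, with each $\xi_j$ independently resampled with probability $s_j$.

There is an integer $R\le C$, independent of $\alpha$, with the following property: $e_j$ involves only $\xi_{\mathcal N(j;R)}$ and those $U_o$ with $\mathcal N(o;4)\subseteq\mathcal N(j;R)$. Expanding the product therefore gives the form in Lemma S1, with weights
$$w_J=\mathbb E\prod_{j\in J}e_j\quad(J\subseteq\mathsf B),\qquad w_J=0\quad\text{otherwise}.$$

With the sum taken over the centers involved in $e_j$, we have
$$|e_j|\le\bar e_j:=C\min\Big(1,\sum_o\|U_o-\bar U(\xi_o)\|\Big).$$
By Lemma 6(1), $\mathbb E\,\bar e_j\le C\alpha$ for every $\xi$. These constants do not depend on $\alpha$.

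Any set $A\subseteq\mathsf B$ contains at least $|A|/C$ sites at mutual distances greater than $2R$, and their variables $\bar e_j$ are independent. Hence
$$\mathbb E\prod_{j\in A}\bar e_j\le\varepsilon^{|A|},\qquad \varepsilon=C\alpha^{1/C}.$$
Fix $\alpha$ so small that $\varepsilon$ meets the condition of Lemma S1. In particular, $|w_J|\le\varepsilon^{|J|}$.

Changing $\xi_k$ affects only the factors $e_j$ with $j\in\mathcal N(k;R)$. It affects them directly, in a Lipschitz way, and through the law of at most one $U_o$, which is Lipschitz for total variation. Therefore
$$\mathrm{Lip}_kw_J\le C_\alpha\,\varepsilon^{|J\setminus\mathcal N(k;R)|}\le C\varepsilon^{|J|},$$
since $\alpha$ is now fixed. Lemma S1 shows that $\log\big(\prod_{j\in\mathsf B}E_j^{s_j}\varrho\big)$ is $(C,c)$-quasilocal for all $s$.

**IV. Conclusion.** Since $\xi_{\mathsf V_1}\sim\gamma$, we have $E_{\mathsf B}\varrho=1$. Lemmas 4 and 5 give a bijection $\Theta'$ that carries $\varrho\gamma$ to $\gamma$ and has a $(C,c)$-local inverse. By (S3.2), $T_0=\Xi\circ(\Theta')^{-1}$ is the required generator. ∎
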